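# On the Memory Cost of Congestion-Oblivious Content Caching in Metric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint caching and routing when the back-end server is an M/M/1 queue whose service rate $\mu$ is unknown at placement time. We ask how much extra memory lets one placement compete, for every $\mu$, with the best placement for that $\mu$. We assume that every user can reach every cache, that hit delays are distances in a metric, and that a miss adds a fetch time depending only on the cache. The single placement may use a server that is $1+\varepsilon$ times faster, and its average delay must be within a fixed factor $\alpha>1$ of optimal. For $M$ caches, we prove that the worst-case factor by which the caches must be enlarged is
$$\Theta\!\left(L+\frac{L\log M}{\log L}\right),\qquad L=\log(4+1/\varepsilon).$$
The upper bound does not depend on the delays, request rates, capacities, or numbers of users and files. For $\alpha>6$ it is attained in polynomial time. The lower bound holds for equal caches on a line. No finite factor suffices if the speed-up, the metric assumption, or the assumption on misses is dropped.

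## I. Introduction

Routing and caching operate on different time scales. Requests can be redirected as soon as a path becomes congested, whereas refilling caches is slow and itself consumes bandwidth. A placement therefore has to serve under many levels of congestion.

Dehghan et al. [1] formulated a joint caching and routing problem in which users choose between in-network caches and a congestible path to a back-end server. The best placement depends on the service rate $\mu$ of that path. A fast server favors replicating popular files close to the users, and a slow one favors storing many different files. Yet the second greedy algorithm of [1] chooses its placement without reading $\mu$. In their experiments it stays within 1% of their $\mu$-aware algorithm over a range of service rates.

This suggests a question: *can one placement be nearly optimal at every level of congestion, and what resources does that take?* One could store the union of the optimal placements for all $\mu$, but the number of different optima is unbounded. We show that, in metric networks, far less memory is enough.

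The results are the following.

- For metric networks and every fixed delay ratio $\alpha>1$, we determine the worst-case memory factor up to a constant, jointly in the number of caches and the speed-up. For a fixed speed-up it is $\Theta(\log 2M)$.
- The main tool is a merging theorem. Any number of placements can be merged, within that memory bound, into one whose delay tail is nearly as good as the best of theirs at every threshold.
- For every fixed $\alpha>6$, a suitable placement can be computed in polynomial time.
- Without extra memory, no rule that ignores $\mu$ has a bounded delay ratio, even for 16 caches on a line and any fixed speed-up. This applies in particular to the second greedy algorithm of [1].

Sections II and III give the model and the main theorem. Section IV proves the lower bounds, and Sections V and VI prove the upper bounds. Section VII discusses earlier work and Section VIII concludes.

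## II. Network Model

We use the congestion-sensitive model of [1]. There are $K$ unit-size files and $M$ caches with integer capacities $C_m\ge1$. User $i$ requests file $j$ at rate $\lambda_iq_{ij}$. We call $x=(i,j)$ a *demand*, write $w_x$ for its rate, and write $w(\cdot)$ for the total rate of a set of demands.

A request on the uncached path incurs an access delay $b_x=d^b_i\ge0$ and then joins a common M/M/1 queue of rate $\mu$. A request sent to a cache incurs a hit or miss delay and does not load this queue.

**Definition 1.** A network is *metric* if both of the following hold.

- **(M1)** Every user can reach every cache, with hit delay $d(i,m)$, where $d$ is a metric on the users and caches. Distinct points may be at distance zero.
- **(M2)** The miss delay is $d(i,m)+f_m$, where the fetch time $f_m>0$ depends only on the cache.

Rates and access delays are arbitrary. For $x=(i,j)$ we write $d(x,m)=d(i,m)$.

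A *placement* $X$ assigns a set $X_m$ of files to each cache. It is a *$\rho$-placement* if $|X_m|\le\rho C_m$ for all $m$, and it is *feasible* if it is a 1-placement. The best cached path for $x=(i,j)$ has delay
$$d_x(X)=\min_m\big(d(x,m)+f_m\mathbf 1[j\notin X_m]\big).$$

## III. Problem Formulation

A routing sends a fraction $z_x\in[0,1]$ of demand $x$ over the uncached path. Its *load* is $\Lambda=\sum_xw_xz_x$. Define
$$T(X,\mu)=\min_{z:\ \Lambda<\mu}\ \sum_xw_x\big((1-z_x)d_x(X)+z_xb_x\big)+\frac{\Lambda}{\mu-\Lambda}. \tag{1}$$
Dividing by the total request rate gives the average delay of [1] under optimal routing. We call the sum in (1) the *path delay*. Let $T^*(\mu)$ be the minimum of $T(Y,\mu)$ over feasible $Y$.

**Definition 2.** A placement $X$ is *$(\alpha,\varepsilon)$-universal* if
$$T(X,(1+\varepsilon)\mu)\le\alpha\,T^*(\mu)\qquad\text{for every }\mu>0.$$

The routing may adapt to $\mu$, but the placement may not. Logarithms are binary unless a base is shown. Put
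$$L=\log(4+1/\varepsilon),\qquad \Phi(M,\varepsilon)=L\left(1+\frac{\log M}{\log L}\right).$$

**Theorem 1.** *For every $\alpha>1$ there is a constant $c_\alpha$ such that the following hold for all $M\ge1$ and $\varepsilon>0$.*

1. *Some metric network with at most $M$ caches has no $(\alpha,\varepsilon)$-universal $\rho$-placement with $\rho<\Phi(M,\varepsilon)/56$.*
2. *Every metric network with $M$ caches has an $(\alpha,\varepsilon)$-universal $c_\alpha\Phi(M,\varepsilon)$-placement.*
3. *For fixed $\alpha>6$ and rational input, such a placement can be computed in deterministic polynomial time.*

## IV. Lower Bounds

### A. Caches on a Line

*Proof of Theorem 1(1).* Set
$$n=\max\{1,\lfloor\log_4(1/\varepsilon)\rfloor-1\},\quad a=n+1,\quad h=\lfloor\log_aM\rfloor,$$
$$S=\sum_{g=1}^n4^g,\qquad \tau=\frac1{9(1+\varepsilon)S}.$$
Take an integer $R\ge4n$ with $R>12\alpha(2S+2/\tau)/\tau^h$.

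*The network.* Put $M'=a^h$ caches of capacity 2 at the points $\sum_{t=1}^hy_tR^{at}$, where $y_t\in\{0,\dots,n\}$. For $0\le\ell\le h$, an *$\ell$-cluster* consists of the $a^\ell$ caches that share $y_{\ell+1},\dots,y_h$. Its width is at most $R^{a\ell+1}/2$. The leftmost points of distinct $\ell$-clusters are at least $R^{a(\ell+1)}$ apart.

For every $\ell$ and every $1\le g\le n$, create a *group* $(\ell,g)$ of $a^\ell$ new files. For each $\ell$-cluster, put a user at distance $r_{\ell,g}=R^{a\ell+g}$ to the right of its leftmost point. This user requests each file of the group at rate $4^g\tau^\ell/M'$. The group thus has $M'$ demands, of total rate $W_{\ell,g}=4^g\tau^\ell$. All groups together have rate at most $2S$. Access delays are zero, and all fetch times are $Rr_{h,n}$.

A user of group $(\ell,g)$ is at distance between $r_{\ell,g}/2$ and $r_{\ell,g}$ from the caches of its own cluster. It is at distance at least $Rr_{\ell,g}/2$ from all other caches.

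We show that a universal placement holds at least $M'/2$ copies of files from each group. Fix $(\ell,g)$, write $r=r_{\ell,g}$ and $W=W_{\ell,g}$, and take
$$\mu=(S-4^g+3S\tau)\tau^\ell .$$

*The optimum at this rate.* In each $\ell$-cluster, store group $(\ell,g)$ and all groups $(\ell',g')$ with $\ell'<\ell$. These contain $a^\ell+(a^\ell-1)$ files, so they fit. Every demand of these groups is served within distance $r$.

Send all other demands to the queue. The load is at most $(S-4^g+2S\tau)\tau^\ell$, so the queue term is at most $2/\tau$. Hence
$$T^*(\mu)\le(2S+2/\tau)\,r. \tag{2}$$

*A universal placement at this rate.* We have $\varepsilon(S-4^g)\le1/3$: the left side vanishes if $n=1$, and otherwise $S<4^{n+1}/3\le1/(3\varepsilon)$. Therefore
$$(1+\varepsilon)\mu\le(S-4^g+2/3)\tau^\ell .$$
The groups $(\ell,1),\dots,(\ell,n)$ have total rate $S\tau^\ell$, so at least $(4^g-2/3)\tau^\ell$ of their traffic uses cached paths. The groups $(\ell,g')$ with $g'<g$ have total rate $(4^g-4)\tau^\ell/3$. Thus at least $2W/3$ of the cached traffic comes from groups $(\ell,g')$ with $g'\ge g$.

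All this traffic has delay at least $Rr/2$, except for demands of group $(\ell,g)$ whose file is stored in their own cluster. Each stored copy accounts for one such demand. With fewer than $M'/2$ copies, these demands have rate less than $W/2$. The path delay is then at least $WRr/12$, which exceeds $\alpha T^*(\mu)$ by (2) and the choice of $R$.

Summing over the $n(h+1)$ groups gives $2\rho M'\ge n(h+1)M'/2$, that is,
$$\rho\ge n(h+1)/4. \tag{3}$$
Finally, $n+1\le L\le 2n+5\le7n$ and $h+1\ge\max\{1,\log M/\log L\}$. Hence $\rho\ge\Phi(M,\varepsilon)/56$. ∎

The proof of (3) is also valid with $n=1$ for every $\varepsilon$. Taking $h=4$ gives the claim about 16 caches in Section I. Letting $\varepsilon\to0$ with $M=1$ shows that no finite memory factor suffices without a speed-up.

### B. Necessity of the Assumptions

**Proposition 1.** *Fix $\alpha$, $\varepsilon$ and $\rho$. An $(\alpha,\varepsilon)$-universal $\rho$-placement need not exist for two caches if (M1) is dropped, or for one cache if (M2) is dropped.*

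*Proof.* Take an integer $n>\rho$, $\tau=1/(8(1+\varepsilon))$ and $R>4\alpha/\tau^n$. User $t\in\{1,\dots,n\}$ requests its own file at rate $\tau^t$ and has access delay zero. Its hit delay to a cache of capacity 1 is $R^t$.

User $t$ also has an alternative path of delay $R^{t+1}$. In the first case, this is a hit at a second cache of capacity $n$, and all fetch times are $R^{n+1}$. In the second case, it is a miss at the only cache.

For $\mu=4\tau^{t+1}$, store file $t$ in the small cache, send earlier users over their alternatives, and send later users to the queue. This gives $T^*(\mu)\le2R^t$. A placement without file $t$ in the small cache has delay at least $\tau^tR^{t+1}/2>2\alpha R^t$, because $(1+\varepsilon)\mu=\tau^t/2$. So the small cache must hold all $n$ files. ∎

## V. Merging Placements

### A. The Merging Theorem

This section uses only the metric on the caches. Each demand $x$ has a *cost* $e_x(m)\ge0$ at each cache. We assume that, for some $\kappa\ge1$ and all $m,m'$,
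$$e_x(m')\le e_x(m)+d(m,m'),\qquad d(m,m')\le\kappa\max\{e_x(m),e_x(m')\}. \tag{4}$$
For example, $e_x(m)=d(x,m)$ satisfies (4) with $\kappa=2$.

Let $e_x(X)$ be the least cost of a cache storing the file of $x$, or $\infty$ if there is none. The *tail* of $X$ is
$$U_X(u)=w\{x:e_x(X)>u\}.$$

**Theorem 2.** *Assume (4), and let $\eta,\varepsilon\in(0,1]$. For every nonempty list $\mathcal Y$ of feasible placements there is a $\rho$-placement $X$ with*
$$\rho=O\!\left(\Phi(M,\varepsilon)+\eta^{-1}\log(2\kappa/\eta)\log(2M)\right)$$
*such that*
$$U_X\big((1+\eta)^2u\big)\le(1+\varepsilon)^2\min_{Y\in\mathcal Y}U_Y(u)\qquad\text{for all }u>0. \tag{5}$$
*For rational data, $X$ is computable in time polynomial in the input, which includes the list.*

The construction distinguishes two situations at each distance scale. If the capacity around a cache grows quickly, we copy that cache's contents from the placement that is best at this scale. Otherwise, much of the nearby capacity lies in a tight cluster, which we treat as one cache. The cluster may fail to serve some demands that the best placement serves, but it compensates by serving others.

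### B. Levels and Hubs

Let $U=\min_{Y\in\mathcal Y}U_Y$. This is a nonincreasing, right-continuous step function. Choose $r_1>0$ with $2r_1$ below every positive cost. Given $r_k$, let $r_{k+1}$ be the least $r\ge(1+\eta)r_k$ with $U(r)<U(r_k)/(1+\varepsilon)$, and stop if there is none.

We call the indices $k$ *levels*. Let $Y_k\in\mathcal Y$ attain $U_k:=U(r_k)$. By construction,
$$\sum_{k'\ge k}U_{k'}\le2U_k/\varepsilon. \tag{6}$$

Put $\delta=\eta/4$. Let $B(m,t)$ be the set of caches within distance $t$ of $m$, and let $C(\cdot)$ denote total capacity. Cache $m$ is *stable* at level $k$ if
$$C\big(B(m,(2\kappa+1)r_k)\big)\le2\,C\big(B(m,\delta r_k)\big).$$

For each integer $i\ge0$ with $2^i\le\sum_mC_m$, take around every cache the smallest ball of capacity at least $2^i$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. The kept balls are the *hubs of rank $i$*.

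For a hub $H$ of rank $i$ with center $c_H$, put $n_H=2^{i+2}$. Its *surroundings* at level $k$ are $B(c_H,2\kappa r_k)$. The hub is *active* at $k$ if its radius is at most $\delta r_k$ and its surroundings have capacity less than $n_H$. In that case define
$$D_k(H)=\{x:e_x(c_H)\le(1+2\delta)r_k\}.$$
Hubs that are never active are discarded. The triangle inequality gives the following fact.

> (★) If $H$ is active at $k$, every hub of radius at most $\delta r_k$ that meets $H$ lies in the surroundings of $H$ at level $k$.

**Lemma 1.**

*(a) If $m$ is stable at $k$, some hub $H$ active at $k$ has $d(m,c_H)\le2\delta r_k$.*

*(b) At each level $k$, a cache lies in at most two active hubs, and a demand lies in at most six of the sets $D_k(H)$.*

*(c) Let $H$ and $H'$ share a cache, with $\operatorname{rank}H'\ge\operatorname{rank}H+2$. If $H$ is active at $k$ and $H'$ at $k'$, then $k<k'$ and $D_k(H)\subseteq D_{k'}(H')$.*

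*Proof.* (a) Let $i=\lfloor\log C(B(m,\delta r_k))\rfloor$. The rank-$i$ ball around $m$ has radius at most $\delta r_k$ and meets a rank-$i$ hub $H$ of no larger radius. So $d(m,c_H)\le2\delta r_k$. The surroundings of $H$ lie in $B(m,(2\kappa+1)r_k)$, whose capacity is less than $2^{i+2}$ by stability.

(b) Active hubs that share a cache lie in each other's surroundings, by (★). The same holds for active hubs whose sets $D_k$ share a demand $x$. Indeed, all their caches have cost at most $2r_k$ for $x$, and (4) applies.

In either case the ranks differ pairwise by at most one, so at most two ranks occur. Hubs of equal rank are disjoint, which gives the first claim. At most three disjoint hubs of rank $i$ fit in capacity less than $2^{i+2}$, which gives the second.

(c) If $k'\le k$, then (★) puts $H'$, of capacity at least $n_H$, inside the surroundings of $H$. This is impossible. Hence $k<k'$ and $r_{k'}\ge(1+4\delta)r_k$. For $x\in D_k(H)$,
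$$e_x(c_{H'})\le(1+3\delta)r_k+\delta r_{k'}\le(1+\delta)r_{k'}. \qquad ∎$$

### C. The Algorithm

Let $H$ be active at $k$. The *weight* of a file is the total rate of its demands in $D_k(H)$. Let $\mathrm{Top}_k(H)$ consist of $16n_H$ files of largest weight. Here and below we pad the catalog with dummy files of weight zero, which are never listed or stored.

The *price* $p_k(H)$ is the least weight in $\mathrm{Top}_k(H)$. For a fixed hub, weights and prices are nondecreasing in $k$. Let $\mathrm{last}(H)$ be the last level at which $H$ is active, and let $p(H)$ be its price there. With $\xi=\varepsilon^2/8$, define the *cutoff*
$$\theta_H=\xi\max\{p(G):G\text{ a hub},\ G\cap H\ne\emptyset,\ \mathrm{last}(G)\ge\mathrm{last}(H)\}. \tag{7}$$

**Algorithm 1: Merge.**

1. For each level $k$ and each cache $m$ that is not stable at $k$, copy the contents of $m$ under $Y_k$. Store the copy at $m$ if $C(B(m,\delta r_k))\le M^3C_m$. Otherwise store it at a largest cache of that ball.
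2. For each hub $H$, call an active level *low* if $p_k(H)\le\theta_H$. Divide the other active levels into classes by the value of $\lfloor\log p_k(H)\rfloor$. Mark the last low level, if there is one, and the first and last level of each class.
3. Let $F_H$ be the union of the sets $\mathrm{Top}_k(H)$ over the marked levels, and let $\sigma_H=\lceil|F_H|/(16n_H)\rceil$.
4. If $H$ has rank $i$, call $m\in H$ a *host* of $H$ when $C_m\ge2^i/(2M)$. Store one copy of each file of $F_H$ on the hosts, using at most $128\sigma_HC_m$ slots of host $m$.

Step 4 is possible because the hosts have total capacity at least $2^{i-1}$, and $128\cdot2^{i-1}=16n_H$. Let $X$ be the resulting placement.

### D. Analysis

**Lemma 2.** *For every level $k$, $U_X((1+\eta)r_k)\le(1+\varepsilon)U_k$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *The placement $X$ satisfies the memory bound of Theorem 2.*

*Proof.* See Appendix B. ∎

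*Proof of Theorem 2.* For $u\ge r_1$, take the largest $k$ with $r_k\le(1+\eta)u$. Then $U_k\le(1+\varepsilon)U(u)$. Otherwise we would have $r_k<u$, and $r_{k+1}$ would exist and be at most $(1+\eta)u$. Lemma 2 now gives (5).

For $u<r_1$, use $U_X(0)=U_X((1+\eta)r_1)\le(1+\varepsilon)U_1\le(1+\varepsilon)U(u)$.

The function $U$ changes only at the values $e_x(m)$, so there are polynomially many levels. There are also polynomially many hubs, and every step of the algorithm takes polynomial time. ∎

## VI. Universal Placements

### A. From Tails to Delay

Define
$$T_\infty(X)=\sum_xw_x\min\{d_x(X),b_x\},\qquad E_X(u)=w\{x:d_x(X)>b_x+u\}.$$
The first quantity is the total delay in the absence of congestion.

**Lemma 4.** *Among routings of load at most $\Lambda$, the least path delay under $X$ is*
$$T_\infty(X)+\int_0^\infty(E_X(u)-\Lambda)^+\,du.$$

*Proof.* The path delay is at least $T_\infty(X)+\sum_xw_x(1-z_x)(d_x(X)-b_x)^+$. The sum equals
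$$\int_0^\infty\sum_{x:\,d_x(X)-b_x>u}w_x(1-z_x)\,du,$$
and this integrand is at least $(E_X(u)-\Lambda)^+$. Equality holds throughout if we queue only demands with $d_x(X)>b_x$, in decreasing order of $d_x(X)-b_x$, until they run out or the load reaches $\Lambda$. ∎

To represent misses, attach to each cache $m$ a *twin* of capacity $K$ by a pendant edge of length $f_m$. This *extended network* has $2M$ caches. Extend a placement $Y$ to $\bar Y$ by filling each twin with all files. Then $d_x(Y)$ is the distance to the nearest copy in $\bar Y$.

Conversely, if $X$ contains the restriction to the real caches of an extended placement $Z$, then $d_x(X)$ is at most the distance to the nearest copy in $Z$.

In both proofs below, $\eta\in(0,1)$ is a rational constant depending only on $\alpha$, and
$$\varepsilon'=\min\{\eta,\varepsilon/3\},\qquad\gamma=(1+\eta)^2,\qquad\nu=(1+\varepsilon')^2\le\min\{\gamma,1+\varepsilon\}.$$
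We apply Theorem 2 to the extended network with parameters $\eta,\varepsilon'$, and with $\kappa$ depending only on $\eta$. Replacing $\varepsilon$ by $\varepsilon'$ increases $L$ by a factor $O_\alpha(1)$. Also $\log(2M)\le\Phi(M,\varepsilon)$. So the memory factor is $O_\alpha(\Phi(M,\varepsilon))$.

### B. Existence for Every $\alpha>1$

*Proof of Theorem 1(2).* Choose $\eta$ with $(1+\eta)^5\le\alpha$. Let $X^0$ be a feasible placement minimizing $T_\infty$, and let $Q=\{x:d_x(X^0)>b_x\}$. For every feasible $Y$,
$$\sum_{x\in Q}w_xb_x\le T_\infty(X^0)\le T_\infty(Y). \tag{8}$$

Keep only the demands in $Q$, and give them the costs
$$e_x(m)=\max\{d(x,m)-b_x,\ \eta b_x\}.$$
Since $d(x,m)\le(1+1/\eta)e_x(m)$, these satisfy (4) with $\kappa=2+2/\eta$. Merge the extensions of all feasible placements into $Z$. Let $X$ be the union of $X^0$ and the restriction of $Z$.

Demands outside $Q$ do not contribute to $E_X$, so $E_X\le U_Z$. For every feasible $Y$ and every $u>0$, (5) gives
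$$E_X(\gamma u)\le\nu U_{\bar Y}(u)\le\nu E_Y(u)+\nu\,w\{x\in Q:\eta b_x>u\}.$$

Fix $\mu$, an optimal placement $Y$ for it, and the load $\Lambda$ of an optimal routing. Integrating and using (8),
$$\int_0^\infty(E_X(u)-\nu\Lambda)^+du\le\gamma\nu\left(\int_0^\infty(E_Y(u)-\Lambda)^+du+\eta T_\infty(Y)\right).$$
Also $T_\infty(X)\le T_\infty(Y)$. By Lemma 4, $X$ has a routing of load at most $\nu\Lambda$ whose path delay is at most $\gamma\nu(1+\eta)\le\alpha$ times that of $Y$. At service rate $(1+\varepsilon)\mu\ge\nu\mu$, its queue term is at most $\Lambda/(\mu-\Lambda)$. ∎

### C. Polynomial Time for $\alpha>6$

We replace the two exhaustive searches above by standard roundings.

**Lemma 5.** *In a metric network, the following can be computed in polynomial time.*

*(a) A $\lceil1/\eta\rceil$-placement $X^0$ with $T_\infty(X^0)\le\frac3{1-\eta}T_\infty(Y)$ for every feasible $Y$.*

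*(b) For a given $r\ge0$, a feasible extended placement that serves within distance $3r$ at least as much traffic as any feasible extended placement serves within distance $r$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1(3).* Choose $\eta$ with $3/(1-\eta)+3(1+\eta)^4\le\alpha$. Use all demands, with costs $e_x(m)=d(x,m)$. Apply Lemma 5(b) to $r=0$ and to every user–cache distance in the extended network, and merge the results into $Z$. Let $X$ be the union of the restriction of $Z$ and the placement $X^0$ of Lemma 5(a).

For $u>0$, consider the largest listed radius $r\le u$. Lemma 5(b) and (5) give, for every feasible $Y$,
$$E_X(3\gamma u)\le U_Z(3\gamma u)\le\nu\,w\{x:d_x(Y)>u\}.$$
Let $Y$ and the routing $z$, of load $\Lambda$, be optimal for $\mu$. As in Lemma 4,
$$\int_0^\infty\big(w\{x:d_x(Y)>u\}-\Lambda\big)^+du\le\sum_xw_x(1-z_x)d_x(Y).$$
Hence $X$ has a routing of load at most $\nu\Lambda$ and path delay at most
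$$\frac3{1-\eta}T_\infty(Y)+3\gamma\nu\sum_xw_x(1-z_x)d_x(Y).$$
This is at most $\alpha$ times the path delay of $Y$. The queue term is bounded as before. ∎

Both proofs bound the path delay and the load separately. The same placements therefore remain universal if all request rates are scaled by an unknown common factor, or if the queue term is replaced by any nonnegative nondecreasing function of $\Lambda/\mu$.

## VII. Related Work

The model is due to Dehghan et al. [1], who study complexity and greedy algorithms for a known service rate. Without congestion, its metric case is closely related to data placement. Korupolu, Plaxton and Rajaraman [2] treat hierarchical networks, and Baev, Rajaraman and Swamy [3] give a 10-approximation for general metrics. Etesami [4] recently obtained the ratio $1+2e$. Traffic sent to the queue resembles the outliers of robust clustering [5]. These works optimize one objective that is given in advance.

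Optimizing many objectives at once is an established theme. Kumar and Kleinberg [6] and Goel and Meyerson [7] do so for facility location by opening logarithmically more facilities. Their objectives are fairness measures, and their budget is a single facility count. Here every cache has its own budget, the objective can discard the worst-served traffic, and the overhead is independent of the number of users. Enlarged caches also appear in online hierarchical caching [8], where the unknown is the request sequence. We know of no earlier bound for placements that are oblivious to the back-end service rate.

Three ingredients are borrowed. The greedy packing that defines hubs is a capacity-weighted form of the density nets of Chan, Dinitz and Gupta [9]. Lemma 5(a) is the filtering method of Lin and Vitter [10] and Shmoys, Tardos and Aardal [11]. Lemma 5(b) specializes the rounding for robust matroid center of Harris et al. [12] and Chakrabarty and Negahbani [13]. The new parts are the merging theorem, its application to congestion, and the matching lower bound.

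## VIII. Conclusion

In a metric cache network with a slightly faster server, one placement can be nearly optimal at every level of congestion. For a fixed delay ratio above 1, the worst-case memory factor is $\Theta(L+L\log M/\log L)$. The lower-bound networks have widely spread delays, so the result is consistent with the good behavior observed in [1]. We have not optimized constants or run simulations. Two questions remain open: the exact dependence on $\alpha$ as it approaches 1, and the smallest $\alpha$ attainable in polynomial time with this much memory.

## Appendix A. Proof of Lemma 2

Fix a level $k$ and define
$$\mathrm{Loss}=\{x:e_x(Y_k)\le r_k,\ e_x(X)>(1+\eta)r_k\},$$
$$\mathrm{Gain}=\{x:e_x(Y_k)>r_k,\ e_x(X)\le(1+\eta)r_k\}.$$
Then $U_X((1+\eta)r_k)=U_k+w(\mathrm{Loss})-w(\mathrm{Gain})$.

*Losses occur only at hubs.* Let $x\in\mathrm{Loss}$ be served under $Y_k$ by a cache $m$ with $e_x(m)\le r_k$. If $m$ were not stable, Step 1 would give $e_x(X)\le(1+\delta)r_k$. So $m$ is stable, and Lemma 1(a) puts $x$ in $D_k(H)$ for some active hub $H$.

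*One hub.* Fix $H$ active at $k$. Let $J$ be the set of files having a demand $x\in D_k(H)$ with $e_x(Y_k)\le r_k$. By (4), $Y_k$ stores all these files in the surroundings of $H$. Hence
$$|J|<n_H. \tag{9}$$
Every demand of $D_k(H)$ whose file is in $F_H$ has $e_x(X)\le(1+3\delta)r_k$. Thus, within $D_k(H)$, losses involve only files of $J\setminus F_H$, and every demand for a file of $F_H\setminus J$ is a gain.

Suppose that $k$ is low. A file outside $F_H$ has weight at most $\theta_H$ at the last low level, and therefore also at $k$. The loss within $D_k(H)$ is at most $n_H\theta_H$.

Otherwise, the prices in the class of $k$ lie in some interval $[v,2v)$. A file outside $F_H$ has weight less than $2v$ at the last level of the class, and therefore also at $k$. So the loss is at most $2n_Hv$. The first level of the class put into $F_H$ a set of $16n_H$ files whose weights at $k$ are at least $v$. By (9), the gain is at least $15n_Hv$.

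In both cases,
$$w(\mathrm{Loss}\cap D_k(H))\le\tfrac16\,w(\mathrm{Gain}\cap D_k(H))+n_H\theta_H.$$
Summing over $H$ and using Lemma 1(b),
$$w(\mathrm{Loss})-w(\mathrm{Gain})\le\sum_{H\text{ active at }k}n_H\theta_H. \tag{10}$$

*The cutoffs.* Assign each $H$ in this sum to a hub $G$ attaining the maximum in (7). Then $\mathrm{last}(G)\ge k$. By (★), all hubs assigned to $G$ lie in its surroundings at level $\mathrm{last}(G)$. Each cache lies in at most two of them, and $n_H\le4C(H)$. Their values $n_H$ therefore sum to at most $8n_G$. So the right side of (10) is at most
$$8\xi\sum_{G:\ \mathrm{last}(G)\ge k}n_G\,p(G).$$

Apply (9) to $G$ at level $k'=\mathrm{last}(G)$. At least $15n_G$ of its top files lie outside the corresponding set $J$. Hence the demands $x\in D_{k'}(G)$ with $e_x(Y_{k'})>r_{k'}$ have rate at least $15n_Gp(G)$. By Lemma 1(b),
$$\sum_{G:\ \mathrm{last}(G)=k'}n_G\,p(G)\le\tfrac6{15}U_{k'}\le\tfrac12U_{k'}.$$
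With (6), the right side of (10) is at most $4\xi\cdot2U_k/\varepsilon=\varepsilon U_k$. ∎

## Appendix B. Proof of Lemma 3

*Memory used in Step 1.* Let $q$ be the least integer with $(1+\eta)^q\delta\ge2\kappa+1$, so that $q=O(\eta^{-1}\log(2\kappa/\eta))$. Fix a cache $m$ and put $V_k=C(B(m,\delta r_k))$. If $m$ is not stable at $k$, then $V_{k'}>2V_k$ for every level $k'\ge k+q$.

Consider the levels in one residue class modulo $q$. Since $V_k$ takes at most $M$ values, $m$ is unstable at no more than $M$ of them. Since $V_k\ge C_m$, at most $1+3\log M$ of these have $V_k\le M^3C_m$. So the copies that $m$ keeps for itself occupy at most $q(1+3\log M)C_m$ slots.

A copy passed to another cache $m'$ has size less than $C_{m'}/M^2$, and there are at most $qM^2$ copies in the whole network. Step 1 therefore has memory factor at most $q(2+3\log M)$.

*Memory used in Step 4.* Fix $m$. It is a host of at most one hub of each rank. Such a rank $i$ satisfies $C_m<2^{i+2}$, because the hub is active at some level, and also $2^i\le2MC_m$. These ranks lie among at most $\log M+4$ consecutive integers.

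Let $\omega=\lceil\frac12\log L\rceil$. Cut these ranks into blocks of $\omega$ consecutive integers, and split each block by parity. This divides the hubs hosted by $m$ into $O(1+\log M/\log L)$ *chains*. It suffices to prove that $\sum\sigma_H=O(L)$ on each chain.

Let $H_1,\dots,H_z$ be a chain in order of increasing rank, so $z\le\omega$. Put $s=16n_{H_z}$. Let $P_t$ be the $s$-th largest weight for $H_t$ at its last active level, and let $P_0=0$. Lemma 1(c) has three consequences:

- $P_1\le\dots\le P_z=p(H_z)$.
- Every price of $H_t$ is at least $P_{t-1}$, since $16n_{H_t}\le s$.
- $\theta_{H_t}\ge\xi P_z$, since $H_z$ is a candidate in (7).

We count the files of $F_{H_t}$ in units of $16n_{H_t}$. The marked low level contributes at most one unit.

At marked levels with price above $P_t$, every top file has final weight above $P_t$. There are fewer than $s$ such files. Together these levels contribute at most $2^\omega$ units.

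Every remaining marked level has a positive price that is at most $P_t$. If $P_z=0$, there are no such levels. Otherwise put $P'_t=\max\{P_t,\xi P_z\}$. The remaining prices lie in $[P'_{t-1},P'_t]$, which meets at most $2+\log(P'_t/P'_{t-1})$ classes. Each class has at most two marked levels. Hence
$$\sigma_{H_t}\le5+2^\omega+2\log(P'_t/P'_{t-1}),$$
where the last term is omitted if $P_z=0$. The logarithms telescope, giving
$$\sum_{t=1}^z\sigma_{H_t}\le\omega(5+2^\omega)+2\log(1/\xi)=O(L),$$
because $2^\omega\le2\sqrt L$ and $\log(1/\xi)\le4L$. ∎

## Appendix C. Proof of Lemma 5

Both parts work in the extended network and use variables $y_{jm}\ge0$ with $\sum_jy_{jm}\le C_m$.

Both also use the following scan. Each demand $x$ has a set $N_x$ of caches, and the demands are taken in a given order. A demand joins an earlier *leader* for the same file if their sets intersect. Otherwise it becomes a leader. Leaders for the same file therefore have disjoint sets.

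(a) Minimize $\sum_xw_xv_x$, where for $x=(i,j)$
$$v_x=\sum_md(x,m)\,t_{xm}+b_x\Big(1-\sum_mt_{xm}\Big),\qquad0\le t_{xm}\le y_{jm},\qquad\sum_mt_{xm}\le1.$$
The optimum is at most $T_\infty(Y)$ for every feasible $Y$. Put $R_x=v_x/(1-\eta)$, and ignore the demands with $b_x\le R_x$. For the others, let $N_x$ be the set of caches within distance $R_x$. Markov's inequality gives $\sum_{m\in N_x}y_{jm}\ge\eta$.

Scan by increasing $R_x$. Then $y/\eta$ supports a fractional assignment of every leader $x$ to $N_x$, within the capacities $\lceil1/\eta\rceil C_m$. By integrality of bipartite flows, an integral assignment exists and can be computed. Store each leader's file at its assigned cache.

Every scanned demand now has a copy within $3R_x$. The restriction $X^0$ therefore satisfies $\min\{d_x(X^0),b_x\}\le3R_x$ for all $x$, which proves (a).

(b) Let $N_x$ be the set of caches within distance $r$. Maximize $\sum_xw_xt_x$ subject to $0\le t_x\le1$ and $t_x\le\sum_{m\in N_x}y_{jm}$. The optimum is at least the traffic that any feasible placement serves within $r$.

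Scan by decreasing $t_x$. For a leader $x$, let $W_x$ be the total rate of $x$ and the demands that joined it. The vector $y$ supports a fractional assignment, within the capacities $C_m$, in which each leader $x$ is assigned to $N_x$ to the extent $t_x$. By the order of the scan, its value $\sum_{\text{leaders}}W_xt_x$ is at least the optimum of the linear program.

Compute an integral assignment of at least this value, and store the corresponding files. Each assigned leader, and every demand that joined it, has a copy within distance $3r$. ∎
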